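\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\CM}{\mathcal{M}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\auleq}{\underset{a.u.}{\leq}}
\newcommand{\augeq}{\underset{a.u.}{\geq}}

\begin{document}

\title[Chung's law of the iterated logarithm]{Chung's law of the iterated logarithm in non-commutative probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove almost uniform lower bounds of Chung type in a tracial von Neumann algebra. If $(x_n)$ are the partial sums of independent, identically distributed self-adjoint variables with mean zero and variance one, then $\sum_{k\le n}x_k^2$ is eventually at least a universal multiple of $n^2/\ln\ln n$. An analogous bound holds for self-adjoint martingales whose conditional variances are uniformly comparable to scalars and whose differences are $O(s_n/\ln\ln s_n^2)$, where $s_n^2\to\infty$ is the accumulated variance. This growth condition is optimal, even for independent summands. In particular Kolmogorov's condition, which suffices for commutative martingales, does not suffice here. We also show that the classical constant $1/8$ fails for non-commutative Bernoulli variables. The main tool is an exponential inequality for the square of a martingale.
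\end{abstract}

\maketitle

\section{Introduction}

A random walk obeys two laws of the iterated logarithm (LIL). The law of Khintchine, Kolmogorov and Hartman--Wintner \cite{HW}, extended to martingales by Stout \cite{Stout}, says how far the walk can travel. The law of Chung \cite{Chung} says how close to the origin it can stay. Put $L(t)=\ln\ln t$ for $t\geq e^e$ and $L(t)=1$ otherwise. Let $X_n$ be the partial sums of i.i.d.\ real variables with mean zero and variance one. Chung's law, proved in this generality by Jain and Pruitt \cite{JP}, reads
\[
\liminf_{n\to\infty}\sqrt{\frac{L(n)}{n}}\,\max_{k\le n}|X_k|=\frac{\pi}{\sqrt8}\quad\text{a.s.}
\]
Its quadratic form, due to Donsker and Varadhan \cite{DV} for Brownian motion (see \cite{Jain} for random walks), is
\begin{equation}\label{eq:DV}
\liminf_{n\to\infty}\frac{L(n)}{n^2}\sum_{k=1}^nX_k^2=\frac18\quad\text{a.s.}
\end{equation}

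Now let $\CM$ be a von Neumann algebra with a faithful normal tracial state $\tau$. The first law was brought to this setting by Konwerska \cite{Kon} and Zeng \cite{Zeng}. Panja, Ricard and Saha \cite{PRS} obtained the optimal constant, and weighted versions appear in \cite{PS}. For a self-adjoint martingale $(x_n)$ with $x_0=0$ and differences $d_n$, and with $s_n^2=\|\sum_{k\le n}E_{k-1}(d_k^2)\|\to\infty$, it is shown in \cite{PRS} that Kolmogorov's condition
\begin{equation}\label{eq:Kol}
\norm{d_n}=o\Big(s_n\big/\sqrt{L(s_n^2)}\Big)
\end{equation}
implies the almost uniform (a.u.) bound $\limsup_n x_n/\sqrt{s_n^2L(s_n^2)}\auleq\sqrt2$. The same bound is proved there for i.i.d.\ sequences with finite variance. As the authors observe, commuting variables are the extreme case for this law.

These results all bound fluctuations from above. We ask whether Chung's law survives as well, and whether commuting variables are again extreme. To our knowledge this has not been considered. Operators have no pointwise maximum, so we work with the form \eqref{eq:DV}. Only a lower bound can hold in general, since sums of anticommuting self-adjoint unitaries satisfy $x_n^2=n$. Our first result needs only the hypotheses of Hartman--Wintner. Independence is meant in the weak sense used in \cite{PRS}; the definitions are in Section~\ref{sec:prelim}.

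\begin{thm}\label{thm:iid}
There is a universal constant $c_0>0$ with the following property. If $(y_k)$ are independent, identically distributed self-adjoint elements of $L_2(\CM)$ with $\tau(y_k)=0$ and $\tau(y_k^2)=1$, and $x_n=y_1+\dots+y_n$, then
\[
\liminf_{n\to\infty}\frac{L(n)}{n^2}\sum_{k=1}^nx_k^2\augeq c_0 .
\]
\end{thm}

This contains a maximal statement. For $0<c<c_0$ there are projections $P$ of trace arbitrarily close to $1$ such that, for all large $n$, every non-zero projection $p\le P$ satisfies $\max_{k\le n}\norm{x_kp}\geq\sqrt{cn/L(n)}$.

For martingales we prove the following.

\begin{thm}\label{thm:mart}
Let $(x_n)$ be a self-adjoint martingale in $\CM$ with $x_0=0$. Put $\sigma_k^2=\norm{E_{k-1}(d_k^2)}$ and $s_n^2=\sum_{k\le n}\sigma_k^2$. Suppose that $s_n^2\to\infty$ and that, for some $0<a\le1$ and $K>0$ and all $n$,
\begin{equation}\label{eq:hyp}
E_{n-1}(d_n^2)\geq a\sigma_n^2,\qquad \norm{d_n}\le K\frac{s_n}{L(s_n^2)} .
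\end{equation}
Then there is $c>0$, depending only on $a$ and $K$, such that
\[
\liminf_{n\to\infty}\frac{L(s_n^2)}{s_n^4}\sum_{k=1}^n\sigma_k^2x_k^2\augeq c .
\]
\end{thm}

The growth condition in \eqref{eq:hyp} has $L$ where \eqref{eq:Kol} has $\sqrt L$. For commutative martingales it can be relaxed to \eqref{eq:Kol}, see Remark~\ref{rem:comm}. For non-commutative ones it is the exact threshold.

\begin{thm}\label{thm:ex}
For a sequence $(y_k)$ with partial sums $(x_n)$ and for $c>0$, consider the statement
\begin{equation}\tag{$*_c$}
\text{there is a projection $P\neq0$ with }\ \frac{L(n)}{n^2}\sum_{k=1}^nx_k^2\geq cP\ \text{ for all large $n$.}
\end{equation}
\begin{enumerate}
\item Let $\alpha_n\geq1$ and $\alpha_n\to\infty$. There are independent self-adjoint variables with mean zero, variance one and $\norm{y_n}\le\alpha_n\sqrt n/L(n)$ for which $(*_c)$ fails for every $c>0$.
\item There are independent self-adjoint unitaries of trace zero for which $(*_c)$ fails for every $c>(\ln2)/6=0.1155\ldots$
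\end{enumerate}
\end{thm}

With $\alpha_n=L(n)^{1/4}$, part (1) gives a martingale with $E_{k-1}(d_k^2)=1$ that satisfies \eqref{eq:Kol} and violates the conclusion of Theorem~\ref{thm:mart}. By part (2), the best constant in Theorem~\ref{thm:iid} is strictly smaller than the classical $1/8$; we do not determine its value. So for Chung's law the commutative case is not extreme, either in the hypotheses or in the constant.

The classical proof cuts time into blocks and bounds the conditional fourth moment of each block increment $z$. For operators this moment contains terms $E_{k-1}(d_kz_{k-1}^2d_k)$, from which the variance cannot be factored out. We prove instead that $\tau(e^{G-\theta z^2})\le(1-\eta)\tau(e^G)$, up to a small additive error, for every $G\le0$ that depends on the past (Theorem~\ref{thm:exp}). Three known devices enter the proof: the joint distribution of two operators as used by Connes \cite{Connes}, the Birman--Schwinger passage from $xx^*$ to $x^*x$, and the shrinking parameter of the abstract Cauchy--Kovalevskaya theorem \cite{Nir}. The chain rule for entropy then combines the blocks. The error term is estimated with the exponential inequality of \cite{Ran,PRS}.

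Section~\ref{sec:prelim} contains the definitions and the exponential inequality. Theorem~\ref{thm:mart} is proved in Section~\ref{sec:mart}. In Section~\ref{sec:iid} we derive Theorem~\ref{thm:iid} from a small ball estimate. Section~\ref{sec:ex} is devoted to Theorem~\ref{thm:ex}.

\section{Preliminaries}\label{sec:prelim}

All conditional expectations preserve $\tau$. Given a filtration $(\CM_k)_{k\ge0}$, the expectation onto $\CM_k$ is denoted by $E_k$. We do not assume that $\CM_0$ is trivial. Two subalgebras are \emph{independent} if $\tau(xy)=\tau(x)\tau(y)$ for $x$ in the first and $y$ in the second. A sequence $(y_k)$ of self-adjoint $\tau$-measurable operators is independent if, for each $k$, the algebra $W^*(y_k)$ is independent of $\CM_{k-1}=W^*(y_1,\dots,y_{k-1})$. This means that $E_{k-1}=\tau$ on $W^*(y_k)$. We write $t_+=\max\{t,0\}$, and $\tau_p=\tau(p\,\cdot)/\tau(p)$ for a non-zero projection $p$.

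\begin{defn}
Let $(A_n)$ be positive $\tau$-measurable operators and $c>0$. We write $\liminf_nA_n\augeq c$ if for all $\epsilon>0$ and $0<c'<c$ there is a projection $P$ such that $\tau(1-P)<\epsilon$ and $A_n\geq c'P$ for all large $n$.
\end{defn}

If $\CM$ is commutative, this says that $\liminf_n A_n\geq c$ almost surely. If $A_n$ is invertible, then $A_n\geq c'P$ is equivalent to $\|A_n^{-1/2}P\|\le c'^{-1/2}$. In that case the definition reads $\limsup_nA_n^{-1/2}\auleq c^{-1/2}$ in the sense of \cite{Zeng,PRS}.

\begin{lem}\label{lem:BC}
Let $(S_n)$ be a non-decreasing sequence of positive $\tau$-measurable operators and $(t_n)$ a non-decreasing sequence of positive numbers. Let $n_j\uparrow\infty$ satisfy $t_{n_{j+1}}\le5t_{n_j}$ for large $j$, and put $p_j=1_{[0,t_{n_j}]}(S_{n_j})$. If $\sum_j\tau(p_j)<\infty$, then $\liminf_nS_n/t_n\augeq1/5$.
\end{lem}

\begin{proof}
Take $P=\bigwedge_{j\geq j_0}(1-p_j)$ with $j_0$ large, so that $\tau(1-P)\le\sum_{j\ge j_0}\tau(p_j)$ is small. For $j\geq j_0$ and $n_j\le n\le n_{j+1}$ we have $S_n\geq S_{n_j}\geq t_{n_j}(1-p_j)\geq t_nP/5$.
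\end{proof}

We use the following standard facts about self-adjoint $H,H'\in\CM$; see \cite{Connes,FK}.

\begin{itemize}
\item[(F1)] There is a compactly supported probability measure $\nu$ on $\mathbb R^2$ such that $\tau(f(H)g(H'))=\int f(h)g(h')\,d\nu$ for continuous $f,g$. It is the joint spectral measure, at the vector $1\in L_2(\CM)$, of left multiplication by $H$ and right multiplication by $H'$. This gives Klein's inequality: for a convex $C^1$ function $f$,
\[
\tau f(H')-\tau f(H)\geq\tau\big(f'(H)(H'-H)\big).
\]
\item[(F2)] If $H\le H'$ and $f$ is continuous and non-decreasing, then $\tau f(H)\le\tau f(H')$. Applied to $\pm H$, this gives $\tau((|H|-t)_+)\le\tau((|H'|-t+s)_+)$ whenever $\norm{H-H'}\le s\le t$. Also $\tau((uHu^*)_+)\le\tau(H_+)$ if $\norm u\le1$, and $xx^*$ has the same distribution as $x^*x$ for every $x\in\CM$.
\item[(F3)] If the support of $H'-H$ has trace at most $\epsilon$, then $\tau(1_{(t,\infty)}(H'))\le\tau(1_{(t,\infty)}(H))+\epsilon$ for all $t$. If moreover $H,H'\le0$, integration against $e^t\,dt$ on $(-\infty,0)$ gives $\tau(e^{H'})\le\tau(e^H)+\epsilon$.
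\end{itemize}

We also need the following inequality, which goes back to Randrianantoanina \cite{Ran}.

\begin{thm}[{\cite[Theorem 2.10(1)]{PRS}}]\label{thm:PRS}
Let $(z_k)_{k=0}^n$ be a self-adjoint martingale with $z_0=0$, $\norm{d_k}\le M$ and $\sum_kE_{k-1}(d_k^2)\le1$. Then $\tau(e^{\lambda z_n})\le\exp\big((e^{\lambda M}-\lambda M-1)/M^2\big)$ for all $\lambda>0$.
\end{thm}

The next lemma combines estimates on successive blocks. Note that the additive error $\epsilon$ is compared with $\tau(p)$ only once, however many blocks there are.

\begin{lem}\label{lem:chain}
Let $\CN_0\subset\dots\subset\CN_N$ be von Neumann subalgebras of $\CM$, let $A_j\in\CN_j$ be positive, and let $0<\eta<1$ and $\epsilon\geq0$. Suppose that for $1\le j\le N$ and all $G\in\CN_{j-1}$ with $G\le0$,
\[
\tau(e^{G-A_j})\le(1-\eta)\tau(e^G)+\epsilon .
\]
Then every projection $p\in\CM$ with $\tau(p)>2\epsilon/\eta$ satisfies
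\[
\sum_{j=1}^N\tau_p(A_j)\geq\frac{N\eta}2-\ln\frac1{\tau(p)} .
\]
\end{lem}

\begin{proof}
Let $0<t<1$ and $h=p+t(1-p)$. Let $h_j$ be the expectation of $h$ onto $\CN_j$, so $t\le h_j\le1$. Klein's inequality for the exponential, with $H=\ln h_j$ and $H'=\ln h_{j-1}-A_j$, gives
\[
\tau(h_{j-1}\ln h_{j-1})-\tau(h_j\ln h_j)-\tau(hA_j)\le\tau(e^{\ln h_{j-1}-A_j})-\tau(h)\le\epsilon-\eta\tau(h).
\]
We sum over $j$. Since $\tau(h_N\ln h_N)\le0$, and $\tau(h_0\ln h_0)\geq\tau(h)\ln\tau(h)$ by Jensen's inequality, we get
\[
\sum_j\tau(hA_j)\geq N(\eta\tau(h)-\epsilon)+\tau(h)\ln\tau(h).
\]
Now let $t\to0$ and divide by $\tau(p)$.
\end{proof}

To verify the hypothesis of this lemma we use a version of the exponential that grows only linearly at $+\infty$. Let $g(t)=\min\{t_+,1\}$ and let $\mu$ be the probability measure $e^\lambda d\lambda$ on $(-\infty,0]$. Define $F$ by $F(-\infty)=0$ and
\[
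F'(h)=\int g(h-\lambda)^2\,d\mu(\lambda)=e^h\int_h^\infty e^{-t}g(t)^2\,dt .
\]
Then $F$ is positive, increasing and convex. For $h\le0$ we have $F(h)=\kappa e^h$, where $\kappa=\int_0^\infty e^{-t}g(t)^2dt\geq1/e$. Moreover
\begin{equation}\label{eq:F}
F'\le F,\qquad F(h+t)\le e^tF(h)\quad(t\geq0),\qquad\int(h-\lambda-1)_+\,d\mu(\lambda)\le F(h).
\end{equation}
The first inequality holds because $e^{-h}F'(h)$ is non-increasing, and it implies the second. The third holds because $g=1$ on $[1,\infty)$.

In the next two lemmas $E$ is the expectation onto a subalgebra $\CN$, the operator $H\in\CN$ is self-adjoint, and
\[
g_\lambda=g(H-\lambda),\qquad w_\lambda=1+(\lambda-H)_+,\qquad Q(X)=\int\big\|w_\lambda^{-1/2}Xg_\lambda\big\|_2^2\,d\mu(\lambda)\quad(X\in\CM).
\]

\begin{lem}\label{lem:step}
If $B\in\CM$ is self-adjoint and $E(B)=0$, then
\[
\tau F(H+B)\le\tau F(H)+48\,Q(B)+4\,\tau\big((B-\tfrac14)_+\big).
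\]
\end{lem}

\begin{proof}
We begin with two scalar inequalities. Put $\phi(h,h')=(h'-h)(F'(h')-F'(h))$. For $u\le1$,
\[
\int g'(u-\lambda)^2d\mu(\lambda)=e^u\int_{u_+}^1e^{-t}dt,\qquad F''(u)=e^u\int_{u_+}^12te^{-t}dt,
\]
and both left-hand sides vanish for $u>1$. The mean of $t$ with respect to $e^{-t}dt$ on $[u_+,1]$ is at least its mean on $[0,1]$, which is $(e-2)/(e-1)>1/4$. So the first quantity is at most $2F''(u)$. By Cauchy--Schwarz on the interval between $h$ and $h'$,
\begin{equation}\label{eq:sc1}
\int\big(g(h'-\lambda)-g(h-\lambda)\big)^2d\mu(\lambda)\le2\phi(h,h').
\end{equation}
Next,
\begin{equation}\label{eq:sc2}
(\lambda-h)_+\big(g(h'-\lambda)-g(h-\lambda)\big)^2\le(h'-h)\big(g(h'-\lambda)^2-g(h-\lambda)^2\big).
\end{equation}
Indeed, the right side is non-negative, and the left side vanishes unless $h<\lambda<h'$, in which case $g(h-\lambda)=0$. The $\mu$-integral of the right side is $\phi(h,h')$.

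Let $H'=H+B$, $D_\lambda=g(H'-\lambda)-g_\lambda$ and $J=\tau(BF'(H'))$. Klein's inequality gives $\tau F(H')-\tau F(H)\le J$. Since $E(B)=0$, we have $J=\tau\big((H'-H)(F'(H')-F'(H))\big)=\int\phi\,d\nu$, with $\nu$ as in (F1). We integrate \eqref{eq:sc1} and \eqref{eq:sc2} against $\nu$. As $w_\lambda$ commutes with $g_\lambda$, this yields
\[
\int\norm{D_\lambda}_2^2d\mu\le2J,\qquad\int\big\|w_\lambda^{1/2}D_\lambda\big\|_2^2d\mu\le3J .
\]
Now $F'(H')=\int(g_\lambda+D_\lambda)^2d\mu$, $\tau(Bg_\lambda^2)=0$ and $D_\lambda^2\le1$. Therefore
\[
J=\int\Big(2\operatorname{Re}\tau(D_\lambda Bg_\lambda)+\tau(BD_\lambda^2)\Big)d\mu\le2\sqrt{3JQ(B)}+\frac J2+\tau\big((B-\tfrac14)_+\big).
\]
Since $2\sqrt{3JQ(B)}\le J/4+12Q(B)$, the lemma follows.
\end{proof}

The weight $w_\lambda$ is what allows us to treat the product $zd$ below, in which the factors stand in the inconvenient order.

\begin{lem}\label{lem:var}
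Let $z\in\CN$ and $d\in\CM$ be self-adjoint, with $\norm d\le1$ and $E(d^2)\le\sigma^2$. Then for $0<\delta\le1$,
\[
Q\big(zd+dz+d^2-E(d^2)\big)\le\frac{12\sigma^2}\delta\,\tau F(H+\delta z^2).
\]
\end{lem}

\begin{proof}
Let $\Phi=\tau F(H+\delta z^2)$. We have $\tau F'(H)\le\Phi$ by \eqref{eq:F} and (F2), and $\delta\,\tau(F'(H)z^2)\le\Phi$ by Klein's inequality. Recall that $w_\lambda\geq1$ and $\int g_\lambda^2d\mu=F'(H)$, and note that $E\big((d^2-E(d^2))^2\big)\le E(d^4)\le\sigma^2$. Hence
\[
Q(dz)\le\sigma^2\tau(F'(H)z^2)\le\frac{\sigma^2}\delta\Phi,\qquad Q\big(d^2-E(d^2)\big)\le\sigma^2\tau F'(H)\le\frac{\sigma^2}\delta\Phi .
\]
For the remaining term put $T_\lambda=\delta zw_\lambda^{-1}z\in\CN$. Since $T_\lambda\le1+(T_\lambda-1)_+$ and $dg_\lambda^2d\le d^2$,
\[
\delta\big\|w_\lambda^{-1/2}zdg_\lambda\big\|_2^2=\tau(T_\lambda\,dg_\lambda^2d)\le\sigma^2\tau(g_\lambda^2)+\sigma^2\tau\big((T_\lambda-1)_+\big).
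\]
The operator $T_\lambda$ has the same distribution as $\delta w_\lambda^{-1/2}z^2w_\lambda^{-1/2}$, and $w_\lambda\geq1+\lambda-H$. So by (F2),
\begin{align*}
\tau\big((T_\lambda-1)_+\big)&=\tau\Big(\big(w_\lambda^{-1/2}(\delta z^2-w_\lambda)w_\lambda^{-1/2}\big)_+\Big)\\
&\le\tau\big((\delta z^2-w_\lambda)_+\big)\le\tau\big((H+\delta z^2-\lambda-1)_+\big).
\end{align*}
By \eqref{eq:F}, the $\mu$-integral of the last expression is at most $\Phi$. Thus $Q(zd)\le2\sigma^2\Phi/\delta$. We conclude with $Q(X_1+X_2+X_3)\le3\sum_iQ(X_i)$.
\end{proof}

We can now prove the exponential inequality. For $0<a\le1$ and $0<b\le1/5000$, set
\begin{equation}\label{eq:const}
\theta=10^{-5}ab,\qquad\eta=1-e^{-a\theta/8}\in[a\theta/16,\,a\theta/8].
\end{equation}

\begin{thm}\label{thm:exp}
Let $(z_k)_{k=0}^n$ be a self-adjoint martingale for $(\CM_k)_{k=0}^n$, with $z_0=0$ and differences $d_k$. Assume that
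\begin{itemize}
\item[(i)] $\norm{d_k}\le M\le1$ for all $k$,
\item[(ii)] $E_{k-1}(d_k^2)\le\sigma_k^2$ for numbers $\sigma_k$ with $\sum_k\sigma_k^2\le1$,
\item[(iii)] $\sum_kE_{k-1}(d_k^2)\geq a/4$.
\end{itemize}
Then there is $R\ge0$ such that, for all $G\in\CM_0$ with $G\le0$,
\begin{equation}\label{eq:main}
\tau\big(e^{G-\theta z_n^2}\big)\le(1-\eta)\,\tau(e^G)+11R,
\end{equation}
and $R$ obeys the following bounds.
\begin{enumerate}
\item $R\le2\exp\big(-\ln(1/b)/(40bM^2)\big)$.
\item If $W^*(d_k)$ is independent of $\CM_{k-1}$ for each $k$, then $R\le\sum_k\tau(d_k^4)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $v_k=\sum_{i\le k}E_{i-1}(d_i^2)$. The martingale $z_k^2-v_k$ has differences
\[
X_k=z_{k-1}d_k+d_kz_{k-1}+d_k^2-E_{k-1}(d_k^2).
\]
We put $R_k=\tau((b|X_k|-\frac14)_+)$ and $R=\sum_kR_k$. Let $G_0=G-a\theta/4$ and
\[
\Psi_k(t)=\tau F\big(G_0+t(z_k^2-v_k)\big).
\]
For $|t|\le b$ and $0<\delta\le2b$, apply Lemmas~\ref{lem:step} and~\ref{lem:var} with $H=G_0+t(z_{k-1}^2-v_{k-1})$ and $B=tX_k$. Since $v_{k-1}\le1$, (F2) and \eqref{eq:F} give $\tau F(H+\delta z_{k-1}^2)\le e^\delta\Psi_{k-1}(t+\delta)$. As $48\cdot12\,e^{2b}\le600$, we obtain
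\begin{equation}\label{eq:rec}
\Psi_k(t)\le\Psi_{k-1}(t)+\frac{600\,t^2\sigma_k^2}\delta\,\Psi_{k-1}(t+\delta)+4R_k .
\end{equation}

We first use this for $t\ge0$. Let
\[
b_k=b-2400b^2\sum_{i\le k}\sigma_i^2\in[b/2,b],\qquad C_k=\tau F(G_0)+4\sum_{i\le k}R_i .
\]
We claim that
\begin{equation}\label{eq:CK}
\Psi_k(t)\le\frac{bC_k}{b_k-t}\qquad(0\le t<b_k).
\end{equation}
This is clear for $k=0$. Assume it for $k-1$. Let $0\le t<b_k$ and $u=b_{k-1}-t$, and take $\delta=u/2$ in \eqref{eq:rec}. Since $1/u+h/u^2\le1/(u-h)$ for $0\le h<u$,
\[
\Psi_k(t)\le bC_{k-1}\Big(\frac1u+\frac{2400b^2\sigma_k^2}{u^2}\Big)+4R_k\le\frac{bC_{k-1}}{b_k-t}+4R_k\le\frac{bC_k}{b_k-t}.
\]
This proves \eqref{eq:CK}. In particular $\Psi_k(b/4)\le4C_n$ for all $k$.

Now take $t=-\theta$ and $\delta=\theta+b/4$ in \eqref{eq:rec}, and sum over $k$. We get
\[
\Psi_n(-\theta)\le\Big(1+\frac{9600\,\theta^2}b\Big)C_n\le e^{a\theta/8}C_n .
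\]
By (iii), $G-\theta z_n^2\le G_0-\theta(z_n^2-v_n)$. Since $F(h)=\kappa e^h$ for $h\le0$, it follows that
\[
\kappa\,\tau\big(e^{G-\theta z_n^2}\big)\le\Psi_n(-\theta)\le e^{a\theta/8}\big(\kappa e^{-a\theta/4}\tau(e^G)+4R\big).
\]
As $4e^{a\theta/8}/\kappa\le11$, this gives \eqref{eq:main}.

\emph{(1):} Let $\beta=1/(16b)$. Fix $k$, and put $\tilde z=z_{k-1}1_{(\beta/M,\infty)}(|z_{k-1}|)$ and $\tilde X=\tilde zd_k+d_k\tilde z$. Then $b\|X_k-\tilde X\|\le b(2\beta+1)\le3/16$. By (F2) and the inequality $(t-\frac1{16})_+\le4t^2$,
\[
R_k\le4b^2\|\tilde X\|_2^2\le16b^2\sigma_k^2\norm{\tilde z}_2^2\le\sigma_k^2\norm{\tilde z}_2^2 .
\]
For $|t|>\beta/M$ we have
\[
t^2\le e^{|t|/M}\le\exp\Big(\frac{|t|\ln\beta}M-\frac{\beta(\ln\beta-1)}{M^2}\Big).
\]
Theorem~\ref{thm:PRS}, applied to $\pm z_{k-1}$ with $\lambda=(\ln\beta)/M$, therefore gives $\norm{\tilde z}_2^2\le2\exp(-\beta(\ln\beta-2)/M^2)$. Finally $\ln\beta-2\geq\frac25\ln(1/b)$, because $b\le1/5000$.

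\emph{(2):} Write $z=z_{k-1}$ and $d=d_k$. By independence and the inequality $\tau(zdzd)\le\tau(z^2d^2)$,
\[
\tau(z_k^4)\le\tau(z^4)+6\tau(z^2)\tau(d^2)+\tau(d^4)\le\tau(z^4)+7\sigma_k^2 .
\]
Hence $\tau(z_k^4)\le7$ for all $k$, and $\norm{zd}_4^4=\tau(z^2d^2z^2d^2)\le\tau(z^4d^4)\le7\tau(d^4)$. By (F2) and the inequality $(t-3)_+\le t^4/256$,
\[
R_k\le\tau\big((|X_k|-4)_+\big)\le\tau\big((|zd+dz|-3)_+\big)\le\tfrac1{16}\norm{zd}_4^4\le\tau(d^4).\qedhere
\]
\end{proof}

\section{Chung's LIL for martingales}\label{sec:mart}

The factor $\ln(1/b)$ in Theorem~\ref{thm:exp}(1) is what permits an arbitrary constant $K$ in \eqref{eq:hyp}.

\begin{proof}[Proof of Theorem~\ref{thm:mart}]
By \eqref{eq:const}, $\eta/b\geq a^2/(16\cdot10^5)$. So we can fix $b\le1/5000$, depending only on $a$ and $K$, such that
\begin{equation}\label{eq:b}
\frac{\eta\ln(1/b)}{320\,bK^2}\geq2 .
\end{equation}
Put $S_n=\sum_{k\le n}\sigma_k^2x_k^2$. Fix $n$ and write
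\[
s=s_n,\qquad\ell=L(s^2),\qquad M=\frac{Ks}\ell,\qquad m=\frac{\eta s^2}{16\ell},\qquad N=\Big\lfloor\frac{s^2}m\Big\rfloor-1\geq\frac{8\ell}\eta .
\]
The function $t\mapsto\sqrt t/L(t)$ is increasing, so $\sigma_k\le\norm{d_k}\le M$ for $k\le n$. Since $m/M^2=\eta\ell/(16K^2)$, we have $m\geq2M^2$ when $n$ is large, which we assume.

For $0<t\le s^2$ let $k(t)=\min\{k:s_k^2\geq t\}$. Then
\[
t\le s_{k(t)}^2\le t+\frac m2,\qquad\int_0^{s^2}x_{k(t)}^2\,dt=S_n .
\]
Fix $t\in(0,m]$ and put $k_j=k(t+jm)$ for $0\le j\le N$, so that $m/2\le s_{k_j}^2-s_{k_{j-1}}^2\le3m/2$. The martingale $(x_k-x_{k_{j-1}})/\sqrt{2m}$, $k_{j-1}\le k\le k_j$, satisfies the hypotheses of Theorem~\ref{thm:exp}, and its differences are bounded by $M/\sqrt{2m}$. By part (1) of that theorem and \eqref{eq:b}, its error term satisfies
\[
R\le2\exp\Big(-\frac{m\ln(1/b)}{20bM^2}\Big)\le2e^{-2\ell}.
\]
Hence Lemma~\ref{lem:chain} applies with $\CN_j=\CM_{k_j}$, $\epsilon=22e^{-2\ell}$ and
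\[
A_j=\frac\theta{2m}(x_{k_j}-x_{k_{j-1}})^2\le\frac\theta m\big(x_{k_j}^2+x_{k_{j-1}}^2\big).
\]
For every projection $p$ with $\tau(p)>44e^{-2\ell}/\eta$ it gives
\[
\frac{2\theta}m\sum_{j=0}^N\tau_p\big(x_{k(t+jm)}^2\big)\geq\frac{N\eta}2-2\ell\geq2\ell .
\]
Integrating over $t\in(0,m]$, we find
\[
\tau_p(S_n)\geq\frac{\ell m^2}\theta=2t_n,\qquad\text{where}\quad t_n=\frac{\eta^2}{512\,\theta}\cdot\frac{s_n^4}{L(s_n^2)} .
\]
The projection $1_{[0,t_n]}(S_n)$, if it is non-zero, violates this inequality. Consequently, for all large $n$,
\[
\tau\big(1_{[0,t_n]}(S_n)\big)\le\frac{44}\eta(\ln s_n^2)^{-2}.
\]
Let $n_j=\min\{n:s_n^2\geq2^j\}$. As $\sigma_n/s_n\to0$, we have $s_{n_j}^2\sim2^j$. So the last bound is summable along $(n_j)$, and $t_{n_{j+1}}/t_{n_j}\to4$. Lemma~\ref{lem:BC} completes the proof.
\end{proof}

\begin{rem}\label{rem:comm}
Suppose that $\CM$ is commutative. In the setting of Theorem~\ref{thm:exp}, expanding $(z_{k-1}+d_k)^4$ gives $E_0(z_k^4)\le E_0(z_{k-1}^4)+11\sigma_k^2$. Hence $E_0(e^{-\theta z_n^2})\le1-a\theta/4+11\theta^2/2\le1-\eta$, and \eqref{eq:main} holds without an error term. The proof above then uses the size of the differences only through $\max_{k\le n}\norm{d_k}^2\le m/2$ for large $n$. So in the commutative case the growth condition in \eqref{eq:hyp} can be replaced by \eqref{eq:Kol}.
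\end{rem}

\section{Chung's LIL for independent r.v.}\label{sec:iid}

In this section $(y_k)$ is as in Theorem~\ref{thm:iid}, $\CM_k=W^*(y_1,\dots,y_k)$ and $S_n=\sum_{k\le n}x_k^2$. As in \cite{HW,PRS} we truncate the variables. Here the large values are removed separately in each block, by means of (F3). The cost of doing so is measured by
\[
\gamma(m)=\tau\big(\min\{m,\,y_1^4/m\}\big).
\]

\begin{prop}\label{prop:small}
There are universal constants $c,C>0$, and an integer $m_0$ depending on the distribution of $y_1$, such that for all integers $m\geq m_0$ and $n\geq4m$,
\[
\tau\big(1_{[0,cmn]}(S_n)\big)\le e^{-cn/m}+C\gamma(m).
\]
\end{prop}

\begin{proof}
Take $a=1$ and $b=1/5000$ in \eqref{eq:const}, and let $c=\eta/16$ and $C=384/\eta$. Define
\[
f_k=1_{(\sqrt m/2,\infty)}(|y_k|),\qquad y_k'=y_k(1-f_k),\qquad\rho=\tau(y_1'),\qquad d_k=\frac{y_k'-\rho}{\sqrt m}.
\]
Then $\norm{d_k}\le1$, $m\tau(d_1^2)\le1$, and
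\begin{equation}\label{eq:gam}
m\tau(f_1)\le16\gamma(m),\qquad m\tau(d_1^4)\le\frac{16}m\tau(y_1'^4)\le16\gamma(m).
\end{equation}
Since $|\rho|=|\tau(y_1f_1)|\le2m^{-1/2}\tau(y_1^2f_1)$, we have $m\rho^2\to0$ and $m\tau(d_1^2)\to1$ as $m\to\infty$. Choose $m_0$ so that $2\theta m\rho^2\le\eta/4$ and $m\tau(d_1^2)\geq1/4$ for $m\geq m_0$.

Let $N=\lfloor n/m\rfloor-1\geq n/(2m)$. Fix $t\in\{1,\dots,m\}$ and put $k_j=t+jm$ for $0\le j\le N$. For $1\le j\le N$ let
\[
Z_j=\sum_{k_{j-1}<k\le k_j}d_k,\qquad P_j=\bigvee_{k_{j-1}<k\le k_j}f_k,\qquad A_j=\theta Z_j(1-P_j)Z_j\in\CM_{k_j}.
\]
The support of $\theta Z_j^2-A_j=\theta Z_jP_jZ_j$ has trace at most $\tau(P_j)\le16\gamma(m)$. By (F3), Theorem~\ref{thm:exp}(2) and \eqref{eq:gam}, every $G\le0$ in $\CM_{k_{j-1}}$ satisfies
\[
\tau(e^{G-A_j})\le\tau\big(e^{G-\theta Z_j^2}\big)+16\gamma(m)\le(1-\eta)\tau(e^G)+192\gamma(m).
\]
On the other hand $\sqrt m\,(1-P_j)Z_j=(1-P_j)(x_{k_j}-x_{k_{j-1}}-m\rho)$. Therefore
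\[
A_j\le\frac\theta m(x_{k_j}-x_{k_{j-1}}-m\rho)^2\le\frac{4\theta}m\big(x_{k_j}^2+x_{k_{j-1}}^2\big)+\frac\eta4 .
\]

Let $p$ be a projection with $\tau(p)>e^{-cn/m}+C\gamma(m)$. Then $\ln(1/\tau(p))\le N\eta/8$, and Lemma~\ref{lem:chain} gives
\[
\frac{8\theta}m\sum_{j=0}^N\tau_p(x_{t+jm}^2)\geq\frac{N\eta}2-\frac{N\eta}8-\frac{N\eta}4\geq\frac{cn}m .
\]
Summing over $t$ yields $\tau_p(S_n)\geq cmn/(8\theta)>cmn$. So $p$ cannot be $1_{[0,cmn]}(S_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
For large $j$, apply Proposition~\ref{prop:small} with $n_j=2^j$ and $m_j=\lfloor cn_j/(2L(n_j))\rfloor$. We have $e^{-cn_j/m_j}\le(j\ln2)^{-2}$. Since $m_{j+1}/m_j\to2$, there is a constant $C'$ with
\[
\sum_j\min\{m_j,\,t^4/m_j\}\le C't^2\qquad(t\in\mathbb R),
\]
as one sees by splitting the sum at $m_j=t^2$. Hence $\sum_j\gamma(m_j)\le C'\tau(y_1^2)<\infty$. The numbers $t_n=c^2n^2/(4L(n))$ satisfy $t_{n_j}\le cm_jn_j$ for large $j$. Lemma~\ref{lem:BC} now gives the theorem with $c_0=c^2/20$.
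\end{proof}

\section{Optimality}\label{sec:ex}

Both examples in Theorem~\ref{thm:ex} are obtained by placing finite sequences one after another. The following lemma is a form of the second Borel--Cantelli lemma.

\begin{lem}\label{lem:glue}
For $i\geq i_0$, let $(y_k^{(i)})_{k\le n_i}$ be independent self-adjoint elements of a tracial von Neumann algebra $\CN_i$, with mean zero, variance one and partial sums $x_k^{(i)}$. Let $p_i\in\CN_i$ be projections. Suppose that
\[
(i!)^3\le n_i\le i\,(i!)^3,\qquad\tau(p_i)\geq\frac1i,\qquad\limsup_{i\to\infty}\frac{\ln i}{n_i^2}\sum_{k\le n_i}\tau_{p_i}\big((x_k^{(i)})^2\big)\le c_* .
\]
Then the concatenated sequence in the tracial tensor product $\bigotimes_i\CN_i$ is independent, and $(*_c)$ fails for it whenever $c>c_*$.
\end{lem}

\begin{proof}
Independence is immediate from the product form of the trace. Let $T_i=\sum_{i_0\le l\le i}n_l$. Then $T_{i-1}\le n_i/i$ and $L(T_i)\sim\ln i$. We have $\tau_{p_i}(x_k^2)=k$ for $k\le T_{i-1}$, and
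\[
\tau_{p_i}(x_{T_{i-1}+k}^2)=T_{i-1}+\tau_{p_i}\big((x_k^{(i)})^2\big)\qquad(k\le n_i).
\]
Hence
\[
\limsup_{i\to\infty}\frac{L(T_i)}{T_i^2}\sum_{k\le T_i}\tau_{p_i}(x_k^2)\le c_* .
\]
If $(*_c)$ holds with a projection $P$, it follows that $\limsup_i\tau_{p_i}(P)\le c_*/c$.

The vectors $p_i-\tau(p_i)$ are orthogonal in $L_2$, with squared norms at most $\tau(p_i)$. By Bessel's inequality, for every $y$ in the tensor product,
\[
\sum_i\tau(p_i)\,\big|\tau_{p_i}(y)-\tau(y)\big|^2\le\norm y_2^2 .
\]
As $\sum_i\tau(p_i)=\infty$, we get $\tau_{p_i}(y)\to\tau(y)$ along a subsequence. With $y=P$ this gives $\tau(P)\le c_*/c$.

To exclude every $P\ne0$, we localize this argument. Let $u$ belong to finitely many tensor factors, with $\norm u_2=1$. For large $i$ it commutes with $\CN_i$, and $\omega_i=\tau_{p_i}(u^*\cdot u)$ is a state that agrees with $\tau_{p_i}$ on $\CN_i$. For $k\le T_{i-1}$ we have $\omega_i(x_k^2)\le\norm u^2k$, and for $k\le n_i$,
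\[
\omega_i(x_{T_{i-1}+k}^2)^{1/2}\le\norm u\,T_{i-1}^{1/2}+\tau_{p_i}\big((x_k^{(i)})^2\big)^{1/2}.
\]
Since $L(T_i)T_{i-1}/T_i\to0$, Minkowski's inequality gives $\limsup_iL(T_i)T_i^{-2}\sum_{k\le T_i}\omega_i(x_k^2)\le c_*$. Taking $y=u^*Pu$ above, we obtain $\tau(u^*Pu)\le c_*/c$. Letting $u\to P/\norm P_2$ in $L_2$ gives $c\le c_*$.
\end{proof}

We start with the second example. It uses a system of commuting and anticommuting variables of the kind considered by Speicher \cite{Sp}. The point is that its sum returns exactly to $0$ on a projection of trace $1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:ex}(2)]
Let $u_1,\dots,u_\ell$ be anticommuting self-adjoint unitaries that generate a Clifford algebra, with the trace that vanishes on all non-empty products of distinct generators. In the tensor square put $y_{2k-1}=u_k\otimes1$ and $y_{2k}=1\otimes u_k$. Each $y_k$ is orthogonal to all words in the earlier ones, so the sequence is independent.

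The operator $\Gamma=\ell^{-1/2}\sum_ku_k$ is a self-adjoint unitary. The projection $p=\frac12(1-\Gamma\otimes\Gamma)$ has trace $1/2$, and $x_{2\ell}\,p=\sqrt\ell\,(\Gamma\otimes1+1\otimes\Gamma)p=0$. Write $x_k=A\otimes1+1\otimes A'$. Then $x_k^2=k+2A\otimes A'$, so
\[
\tau_p(x_k^2)=k-2\tau(\Gamma A)\tau(\Gamma A')=k-\frac{2\lceil k/2\rceil\lfloor k/2\rfloor}\ell,\qquad\sum_{k\le2\ell}\tau_p(x_k^2)=\frac23\ell^2+O(\ell).
\]
For $i\geq2$, take $\ell=(i!)^3$ and concatenate $N=\lfloor\log_2i\rfloor$ tensor copies of this sequence. Thus $n_i=2\ell N$. Let $p_i=p^{\otimes N}$, so that $\tau(p_i)\geq1/i$. The sum over each completed copy vanishes on $p_i$. Therefore
\[
\frac{\ln i}{n_i^2}\sum_{k\le n_i}\tau_{p_i}\big((x_k^{(i)})^2\big)=\frac{\ln i}{4\ell^2N}\Big(\frac23\ell^2+O(\ell)\Big)\longrightarrow\frac{\ln2}6,
\]
and Lemma~\ref{lem:glue} applies.
\end{proof}

The first example is made of random matrices. Among many coordinates, one will make a large excursion during a given time interval. In the next interval we direct the noise of a distinguished vector along that excursion, so that a small change of the vector cancels it. The large dimension lowers the normalized trace only once, although the device is used in every interval.

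\begin{prop}\label{prop:model}
Let $r\geq8$ and $m\geq q\geq2$ be integers, and put $n=(r^2+1)qm$ and $M=\sqrt{r^3m/q}$. There are independent self-adjoint variables $y_1,\dots,y_n$ with mean zero and variance one, and a projection $p$, such that
\begin{enumerate}
\item $\norm{y_k}=1$ for $k\le qm$, and $\norm{y_k}=M$ for $k>qm$;
\item $\tau(p)\geq e^{-4rq}$;
\item $\tau_p(x_k^2)\le Cm$ for all $k\le n$, where $C$ is universal.
\end{enumerate}
\end{prop}

\begin{proof}
Let $N=r^2q$ and $\Lambda=qM$, so that $\Lambda^2=rNm$. Divide the times $qm<k\le n$ into consecutive intervals $I_0,\dots,I_{N-1}$ of length $m$. Let $\nu$ be the law with mass $1/(2M^2)$ at each of $\pm M$ and the remaining mass at $0$. Let $(W_k)$ be a classical random walk started at $0$, whose first $qm$ steps are random signs and whose later steps have law $\nu$. Denote by $V_j(k)$ the sum of its steps at the times in $I_j$ that do not exceed $k$, and put $V_j=V_j(n)$.

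\emph{Step 1: confining $W$.} Divide the first $qm$ times into $q$ stretches of length $m$, and the remaining times into $rq$ stretches of length $rm$. Call a stretch of length $l$ good if both of the following hold:
\begin{itemize}
\item during the stretch, $W$ stays within $2\sqrt l$ of its initial value;
\item the total increment is $\le0$ if the initial value is positive, and $\geq0$ otherwise.
\end{itemize}
By Kolmogorov's inequality and symmetry, the conditional probability that a stretch is good, given the past, is a constant not smaller than $3/8>1/e$. Let $A$ be the event that all stretches are good. Then $\mathbb P(A)\geq e^{-(r+1)q}$, and $\mathbb E(\phi\mid A)\le\frac83\mathbb E\phi$ for every non-negative function $\phi$ of the steps in one stretch. Each $I_j$ lies in one stretch, so
\begin{equation}\label{eq:V}
\mathbb E\big(V_j(k)^2\mid A\big)\le\tfrac83m .
\end{equation}
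On $A$, induction shows that $|W|\le2\sqrt l$ at the end of each stretch of length $l$. Hence, on $A$,
\begin{equation}\label{eq:W}
|W_k|\le4\sqrt m\quad(k\le qm),\qquad|W_k|\le4\sqrt{rm},\quad|V_j(k)|\le8\sqrt{rm}\quad(k\le n).
\end{equation}

\emph{Step 2: excursions.} Let $J=\lceil Ne^{rq}\rceil$. For $1\le j<N$ and $1\le l\le J$, take a walk labelled $(j,l)$ that makes a step of law $\nu$ at each time in $I_{j-1}$ and does not move at other times. These walks start at $0$ and are independent of each other and of $W$. Call such a walk successful if exactly $q$ of its steps equal $M$ and all the others vanish. This has probability
\[
\binom mq(2M^2)^{-q}(1-M^{-2})^{m-q}\geq(2r^3)^{-q}e^{-2q/r^3}\geq e^{-rq}.
\]
Let $A'$ be the event that for every $j$ some walk $(j,l)$ is successful. It is independent of $W$, and $\mathbb P(A')\geq1-Ne^{-N}\geq1/2$. Let $l_j$ be the least $l$ for which $(j,l)$ is successful, with $l_j=1$ if there is none. Let $h_j(k)$ be the position of the walk $(j,l_j)$ at time $k$. On $A'$ it increases from $0$ to $\Lambda$ during $I_{j-1}$.

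\emph{Step 3: the variables.} Consider the Hilbert space with orthonormal basis $\mathbf e_0$, $\mathbf e_{j,l}$, $\mathbf f_j$, where $1\le j<N$ and $1\le l\le J$. Its dimension $D$ is at most $2N^2e^{rq}$. Put $\zeta_j=\mathbf e_{j,l_j}$.

Let $Y_k$ be the following diagonal matrix. If $k\in I_{j-1}$, its entry at $\mathbf e_{j,l}$ is the step of the walk $(j,l)$ at time $k$. All its other entries equal $W_k-W_{k-1}$. If $k\in I_j$ with $j\geq1$, let $U_k$ be the permutation matrix of the cycle $\mathbf e_0\mapsto\zeta_j\mapsto\mathbf f_j\mapsto\mathbf e_0$. For all other $k$ let $U_k=1$. In $L_\infty(\mathbb P)\otimes M_{2D}(\mathbb C)$, with its normalized trace, define
\[
y_k=\begin{pmatrix}0&U_kY_k\\Y_kU_k^*&0\end{pmatrix}=\begin{pmatrix}U_k&0\\0&1\end{pmatrix}\begin{pmatrix}0&Y_k\\Y_k&0\end{pmatrix}\begin{pmatrix}U_k^*&0\\0&1\end{pmatrix}.
\]
Let $\mathcal F_{k-1}$ be generated by all steps made before time $k$. The matrix $U_k$ is $\mathcal F_{k-1}$-measurable. The matrix $Y_k$ is independent of $\mathcal F_{k-1}$, and all its diagonal entries have the same symmetric law. So the conditional expectation of each power of $y_k$ onto $L_\infty(\mathcal F_{k-1})\otimes M_{2D}(\mathbb C)$ is a scalar, namely the corresponding moment of that law. Thus $(y_k)$ is independent and $y_k$ has the distribution of $W_k-W_{k-1}$. This gives the mean, the variance and (1).

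\emph{Step 4: the projection.} In the sums below $j$ runs from $1$ to $N-1$. Let
\[
\xi=\mathbf e_0-\frac1\Lambda\sum_jV_j\zeta_j,
\]
and let $p$ be $1_{A\cap A'}$ times the rank one projection onto $0\oplus\xi$. Since $8N^2\le2(rq)^4\le e^{rq}$,
\[
\tau(p)=\frac{\mathbb P(A)\mathbb P(A')}{2D}\geq\frac{e^{-(2r+1)q}}{8N^2}\geq e^{-4rq},
\]
which is (2).

Let $Z_k=\sum_{i\le k}U_iY_i$. As $x_k(0\oplus\xi)=Z_k\xi\oplus0$ and $\norm\xi\geq1$, we have $\tau_p(x_k^2)\le\mathbb E(\norm{Z_k\xi}^2\mid A\cap A')$. With $k'=\min\{k,(q+1)m\}$, the definitions give
\[
Z_k\mathbf e_0=W_{k'}\mathbf e_0+\sum_jV_j(k)\zeta_j,\qquad Z_k\zeta_j=h_j(k)\zeta_j+\chi_j(k),
\]
where $\chi_j(k)=\big(W_k-V_{j-1}(k)-V_j(k)\big)\zeta_j+V_j(k)\mathbf f_j$. Hence
\[
Z_k\xi=W_{k'}\mathbf e_0+\sum_j\Big(V_j(k)-\frac{h_j(k)}\Lambda V_j\Big)\zeta_j-\frac1\Lambda\sum_jV_j\chi_j(k).
\]
We check that each of the three terms has mean square $O(m)$ given $A\cap A'$. For the first, this follows from \eqref{eq:W} and from \eqref{eq:V} with $j=0$. In the second, the $j$-th coefficient vanishes unless $k\in I_{j-1}\cup I_j$, and its modulus is at most $|V_j(k)|+|V_j|$. So at most two coefficients are non-zero, and \eqref{eq:V} applies. In the third, the vectors $\chi_j(k)$ are orthogonal, and $\norm{\chi_j(k)}^2\le464\,rm$ by \eqref{eq:W}. Its mean square is therefore at most $464\,rm\cdot\frac83Nm/\Lambda^2=464\cdot\frac83m$. This proves (3).
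\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}(1)]
Put $m_i=(i!)^3$. Let $r_i$ be the largest integer $r\ge0$ such that $8r\le\ln i$ and $16r^{5/2}\le\inf_{k\geq m_i}\alpha_k$. Then $r_i\to\infty$. Choose $i_0$ so large that $r_i\geq8$ for $i\geq i_0$, and put $q_i=\lfloor(\ln i)/(4r_i)\rfloor$. Then
\[
2\le q_i\le m_i,\qquad4r_iq_i\le\ln i\le8r_iq_i,\qquad(r_i^2+1)q_i\le i .
\]
Proposition~\ref{prop:model} provides sequences of length $n_i=(r_i^2+1)q_im_i$ and projections $p_i$ with $\tau(p_i)\geq1/i$ and
\[
\frac{\ln i}{n_i^2}\sum_{k\le n_i}\tau_{p_i}\big((x_k^{(i)})^2\big)\le\frac{Cm_i\ln i}{n_i}\le\frac{8C}{r_i}\longrightarrow0 .
\]
By Lemma~\ref{lem:glue}, $(*_c)$ fails for the concatenated sequence for every $c>0$.

It remains to check the norms. Terms of norm $1$ satisfy the required bound, because $\alpha_k\geq1$ and $\sqrt k\geq L(k)$. Any other term of the $i$-th sequence occupies a position $k$ with $q_im_i\le k\le2i\,(i!)^3$. In particular $L(k)\le2\ln i\le16r_iq_i$, and so
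\[
\norm{y_k}=r_i^{3/2}\frac{\sqrt{q_im_i}}{q_i}\le16r_i^{5/2}\frac{\sqrt k}{L(k)}\le\alpha_k\frac{\sqrt k}{L(k)} .\qedhere
\]
\end{proof}

\end{document}
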